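# Admissible Weight Matrices in Regularized Fingerprinting: A Finite-Sample Characterization of Linear Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Fingerprinting estimates the scaling factors of $p$ external forcings by total least squares. The $N$-dimensional data are first prewhitened with a weight matrix computed from the sample covariance $S$ of $m$ control runs. Li and Li (2025) optimized this weight asymptotically within the linear shrinkage class, and several nonlinear alternatives have been proposed. We ask which weights can be improved upon in finite samples, when the errors are Gaussian, their covariance is unrestricted, and all procedures may compete. For fixed $\lambda>0$, the objective with weight $(S+\lambda I)^{-1}$ is a monotone transform of a posterior density under a proper prior, so its contour regions are admissible. Our main result is a converse. Let $N>p$ and $m\ge2$, and let the region cover a fixed fraction, other than one half, of all directions. Among positive, continuously differentiable functions $g$, the weight $g(S)^{-1}$ gives an admissible region if and only if $g$ is affine. For every other $g$ we construct a randomized region of the same size with strictly higher coverage at every parameter value. Admissibility is also lost when $\lambda$ is selected by the Ledoit–Wolf rule or, for $m\ge p+2$, by the rule of Li and Li. For one forcing and $m\ge2N-1$, we determine all smooth rotation-equivariant admissible weights. The coverage gains are strict, but we do not quantify them.

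## 1 Introduction

Statements that attribute observed warming to human activity rest on confidence regions for a few regression coefficients. These scaling factors measure how strongly the simulated response to each external forcing, its fingerprint, appears in the observations. A forcing is detected when the plausible values of its factor are positive, and attribution further asks that they include one. A method is therefore judged by how often its regions cover the truth and by how large they are.

The fingerprints are averages of finitely many simulations, so the regression has errors in its variables. It is fitted by total least squares (TLS) after prewhitening (Allen and Stott, 2003). The covariance matrix $\Sigma$ of internal variability is estimated in a separate step from control runs, which are often fewer than the dimension of the data. Ribes et al. (2009) stabilized this step with the linear shrinkage estimator of Ledoit and Wolf (2004). Hannart (2016) and Katzfuss et al. (2017) instead merged the two steps by integrating over $\Sigma$.

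Recent work chooses the weight matrix for its effect on the scaling factors. Li and Li (2025) estimated the asymptotic covariance of TLS with weight $(S+\lambda I)^{-1}$ and selected $\lambda$ to minimize its trace. The nonlinear alternatives include minimum variance shrinkage (Li et al., 2023), polynomial shrinkage (Li and Li, 2026a) and spiked weights (Li and Li, 2026b). Qiu et al. (2026) showed that neither prewhitened nor unweighted TLS is always the more efficient. These comparisons are asymptotic and take place within families of TLS estimators, where linear shrinkage looks like a convenient special case. They leave the following question open.

*For which weight matrices is it impossible, by any method and at the actual sample size, to raise the coverage of the TLS region without enlarging it?*

We give three answers for Gaussian errors with unrestricted $\Sigma$ and $N>p$. First, linear shrinkage with a fixed $\lambda$ has this property for any number of forcings and control runs. Second, no other positive $C^1$ shrinkage function has it. This converse holds for every $m\ge2$, including the usual case $m<N$, and for regions of any fixed angular size other than one half. Under the same conditions the Ledoit–Wolf choice of $\lambda$ is inadmissible, as is the choice of Li and Li (2025) when $m\ge p+2$. Third, we consider smooth rules in which each weight depends on all the sample eigenvalues. On the range of $S$, an admissible rule must be proportional to the gradient of a nonnegative combination of elementary symmetric polynomials. This condition is also sufficient when $p=1$ and $m\ge2N-1$.

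The closest earlier result is that of Anderson, Stein and Zaman (1985), who proved that the principal component estimator of a direction is admissible when $\Sigma$ is known up to scale. Our first result extends this to unknown $\Sigma$. It uses the priors of Kiefer and Schwartz (1965), with an extra Gaussian factor that produces $\lambda$. A connection between conjugate priors and linear shrinkage in fingerprinting appears in Hannart (2016). We know of no earlier version of the converse results. Their proof exhibits a cycle in the way TLS ranks parameter values, an idea borrowed from revealed preference theory (Houthakker, 1950), and converts the cycle into a gain in coverage.

Section 2 states the criterion and the main theorems. Section 3 treats data-driven shrinkage parameters, and Section 4 discusses the scope of the results. Proofs are in the Supplementary Materials.

## 2 Methodology

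We observe independent vectors in $\mathbb R^N$,
$$
Y\sim\mathcal N(X\beta,\Sigma),\qquad \tilde X_i\sim\mathcal N(X_i,\Sigma/n_i)\ \ (i\le p),\qquad Z_j\sim\mathcal N(0,\Sigma)\ \ (j\le m).
$$
The unknowns are $\beta\in\mathbb R^p$, the matrix $X=(X_1,\dots,X_p)$ of rank $p$, and the positive definite matrix $\Sigma$. Throughout, $N>p\ge1$. If the individual ensemble members are to be used, their orthonormal contrasts have law $\mathcal N(0,\Sigma)$ and are counted among the $Z_j$. Put
$$
D=\operatorname{diag}(1/n_1,\dots,1/n_p),\qquad U=(\tilde XD^{-1/2},\,Y),\qquad M=(U,Z),\qquad S=ZZ^T/m .
$$

### 2.1 Confidence Regions and Admissibility

We identify $\beta$ with the unit vector
$$
\nu=(-D^{1/2}\beta,\,1)/(1+\beta^TD\beta)^{1/2}\in\mathbb R^{p+1},
$$
and we identify $\nu$ with $-\nu$. For given $\beta$, the mean $\mathbb EU$ ranges over all matrices of rank $p$ with null vector $\nu$. The TLS estimator with a positive definite weight $W$ minimizes
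$$
Q_W(\nu)=\frac{(Y-\tilde X\beta)^TW(Y-\tilde X\beta)}{1+\beta^TD\beta}=\nu^TU^TWU\nu .
$$
A *contour region* is a set $\{\nu:Q_W(\nu)\le q(M)\}$, where the threshold $q$ is any measurable function of the data.

Contour regions can be unbounded in $\beta$, so we measure them by the uniform probability $\sigma$ on directions. In terms of $\beta$, its density is proportional to $(1+\beta^TD\beta)^{-(p+1)/2}$. For a symmetric matrix $G$, let
$$
\rho(G,\nu)=\sigma\{\nu':\nu'^TG\nu'\le\nu^TG\nu\}.
$$
If $G$ is not a multiple of $I$, then $\rho$ is continuous at $(G,\nu)$ and strictly increasing in $\nu^TG\nu$. The contour region of size $\kappa\in(0,1)$ is
$$
C_{W,\kappa}=\{\nu:\rho(U^TWU,\nu)\le\kappa\}.
$$
For $p=1$, this is the interval of length $\pi\kappa$ centered at the TLS estimate of the angle $\arctan(\beta/\sqrt{n_1})$, taken modulo $\pi$.

As in Joshi (1969), a randomized region is a measurable inclusion probability $\delta(M,\nu)\in[0,1]$. Its *size* is $\int\delta\,d\sigma$, and its *coverage* is $\mathbb E\,\delta(M,\nu)$ at the true $\nu$. We say that $\delta'$ *dominates* $\delta$ if

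- its size is no larger for any data set;
- its coverage is no smaller at any $(\beta,X,\Sigma)$;
- for each $\beta$ in a set of positive measure, its coverage is larger at some $(X,\Sigma)$.

The last clause excludes the trivial improvement of adding a single point. A region is *admissible* if no region dominates it. Changing a region on a null set of data does not affect this property. We call a region *strictly improvable* if some randomized region has the same size for every data set and strictly larger coverage at every $(\beta,X,\Sigma)$.

### 2.2 Linear Shrinkage with a Fixed Parameter

**Theorem 1.** *Let $m\ge1$ and $W=(S+\lambda I)^{-1}$ with $\lambda>0$ fixed.*

*(i) There is a proper prior on $(\beta,X,\Sigma)$ under which the posterior density of $\nu$ with respect to $\sigma$ is proportional to $\{1+Q_W(\nu)/m\}^{-p/2}$.*

*(ii) Every contour region of $Q_W$ is admissible.*

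*(iii) The TLS estimator is admissible among all estimators under the loss $1-(\hat\nu^T\nu)^2$.*

*Parts (ii) and (iii) also hold for $W=I$.*

The two-step method with linear shrinkage thus agrees exactly with a Bayesian analysis of all the data. For $p=1$, the loss in (iii) equals $D(\hat\beta-\beta)^2/\{(1+D\beta^2)(1+D\hat\beta^2)\}$, a bounded form of squared error.

### 2.3 General Rotation-Equivariant Weights

**Assumption 1.** The weight $W=W(S)$ is positive definite, and $W(OSO^T)=OW(S)O^T$ for every orthogonal $O$.

Under Assumption 1, $W$ maps $\operatorname{diag}(\ell_1,\dots,\ell_N)$ to a diagonal matrix. We write its entries as $w_1(\ell),\dots,w_N(\ell)$. The next assumption concerns a point $S_0=\operatorname{diag}(\ell_1,\dots,\ell_k,0,\dots,0)$, where $2\le k\le\min(m,N)$, the $\ell_i$ are positive, and $\ell_1\ne\ell_2$.

**Assumption 2.** The weight is continuous near $S_0$ on the set of possible values of $S$. Near $S_0$, the entries $w_1,w_2$ are continuously differentiable in $(\ell_1,\ell_2)$.

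Define
$$
h(\ell)=\frac{w_1/w_2-1}{\ell_2-\ell_1}.
$$
For linear shrinkage $h=1/(\ell_1+\lambda)$, which does not involve $\ell_2$. A departure from this behavior at a single point is enough to lose admissibility.

**Theorem 2.** *Let $m\ge2$ and $\kappa\ne1/2$. Suppose that Assumptions 1 and 2 hold and that $\partial h/\partial\ell_2\neq0$ at $S_0$. Then $C_{W,\kappa}$ is strictly improvable.*

The reason is as follows. If $\nu$ is the true direction, the residual $U\nu$ is one more control run. The likelihood therefore depends on the data only through $MM^T$ and $U-U\nu\nu^TU^0$, where $U^0=I_{p+1}$; that is, through $MM^T$ and the fitted part $U(I-\nu\nu^T)$. Linear shrinkage ranks the candidates by $\det(mS+U\nu\nu^TU^T+m\lambda I)$, which is a function of these statistics. A weight as in Theorem 2 ranks them intransitively across data sets with the same $MM^T$.

Theorems 1 and 2 give the characterization.

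**Theorem 3.** *Let $m\ge2$ and $\kappa\ne1/2$. Let $g:[0,\infty)\to(0,\infty)$ be continuously differentiable, and let $W=g(S)^{-1}$. If $g$ is affine, then $C_{W,\kappa}$ is admissible. Otherwise it is strictly improvable.*

In particular, every fixed positive shrinkage polynomial of degree at least two gives an inadmissible region.

For more general rules, let $s_j$ be the $j$th elementary symmetric polynomial, with $s_0=1$. Let $\ell_{-i}$ denote $(\ell_1,\dots,\ell_k)$ with $\ell_i$ omitted.

**Theorem 4.** *Let $m\ge2$, $\kappa\ne1/2$ and $k=\min(m,N)$. Suppose that Assumption 1 holds, and that Assumption 2 holds at every $S_0$ with $k$ distinct positive eigenvalues.*

*(i) If $C_{W,\kappa}$ is admissible, there are constants $a_1,\dots,a_k\ge0$, not all zero, and a positive function $\mu$ such that, at all these points,*
$$
w_i(\ell)=\mu(\ell)\sum_{j=1}^k a_j\,s_{j-1}(\ell_{-i}),\qquad i=1,\dots,k. \tag{1}
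$$

*(ii) If $p=1$ and $m\ge2N-1$, then (1) is also sufficient. In that case every contour region of $Q_W$ is admissible.*

When $k=N$, condition (1) says that $W\propto\sum_ja_j\nabla s_j(S)$, where $s_j$ is applied to the eigenvalues. The matrices $\nabla s_j$ are the Newton transformations of differential geometry (Reilly, 1973). Linear shrinkage is the case $a_j=\lambda^{N-j}$.

One may also want the region not to depend on the units of measurement, so that $W(tS)\propto W(S)$. Only one $a_j$ can then be nonzero. In the setting of (ii) this leaves exactly $N$ admissible weights up to scalar factors. They run from $\nabla s_1=I$ to $\nabla s_N\propto S^{-1}$.

## 3 Data-Driven Shrinkage Parameters

In applications $\lambda$ is estimated. Write $\bar\tau=\operatorname{tr}(S)/N$. The Ledoit–Wolf weight is the inverse of $t\bar\tau I+(1-t)S$, where
$$
t=\min\Big\{1,\ \frac{\sum_j\|Z_jZ_j^T-S\|_F^2}{m^2\|S-\bar\tau I\|_F^2}\Big\}.
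$$
Li and Li (2025) use $(S+\hat\lambda_{\rm opt}I)^{-1}$, where $\hat\lambda_{\rm opt}$ minimizes an estimated total variance $\operatorname{tr}\hat\Xi(\lambda)$ over their recommended interval $[0.01\bar\tau,10\bar\tau]$. The formula for $\hat\Xi$ is recalled in Section A.6. Any convention may be used where the minimizer is undefined or not unique.

**Proposition 5.** *Let $m\ge2$ and $\kappa\ne1/2$.*

*(i) Let $W=\{S+\lambda(S)I\}^{-1}$, where $\lambda(S)$ is a positive, symmetric $C^1$ function of the $\min(m,N)$ positive eigenvalues of $S$. Then $C_{W,\kappa}$ is admissible if and only if $\lambda$ is constant.*

*(ii) With the Ledoit–Wolf weight, $C_{W,\kappa}$ is strictly improvable.*

*(iii) If $m\ge p+2$ and $W=(S+\hat\lambda_{\rm opt}I)^{-1}$, then $C_{W,\kappa}$ is inadmissible.*

Hence no member of the family studied by Li and Li (2025) can be uniformly improved, whereas the fixed-size region produced by their selection step can.

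## 4 Discussion

Linear shrinkage is usually adopted because it is simple and stable. Theorem 3 gives a further reason: among positive $C^1$ shrinkage functions, it alone gives admissible regions of every size.

This does not mean that linear shrinkage dominates nonlinear shrinkage. A nonlinear weight may be much more efficient for a particular $(X,\Sigma)$, and the improving region is a small modification of the nonlinear one. Our construction alters the region only when $U$ is small, so its gain should be very small for realistic signals. It is a proof of inadmissibility and is not proposed as a procedure.

The admissibility results use the full parameter space and need not hold under known bounds on the eigenvalues of $\Sigma$. Strict improvability persists under any such restriction. The negative results concern joint regions of fixed size. They do not cover point estimators, Wald intervals, singular weights, or adaptively selected polynomials. We have not settled the size $\kappa=1/2$, nor the sufficiency of (1) outside Theorem 4(ii).

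## Supplementary Materials

## A Proofs of the Main Text

We write $\iota_1,\iota_2,\dots$ for the coordinate vectors of whichever space is in use. Let $e(\phi)=\cos\phi\,\iota_1+\sin\phi\,\iota_2$ and $e_\perp(\phi)=e(\phi+\pi/2)$. With $n=m+p+1$, $\Omega=\Sigma^{-1}$ and $\Psi=\Omega\,\mathbb EU$, the density of $M$ is a constant times
$$
(\det\Omega)^{n/2}\exp\Big\{-\tfrac12\operatorname{tr}(\Omega MM^T)+\operatorname{tr}(\Psi^TU)-\tfrac12\operatorname{tr}(\Psi^T\Sigma\Psi)\Big\}. \tag{A.1}
$$
Here $\Psi$ is an arbitrary matrix of rank $p$ with $\Psi\nu=0$.

### A.1 Technical Lemmas

**Lemma S1.** *Let $L$ be a Euclidean space, $\Omega$ a positive definite form on $L$, and $0\ne\theta\in L$. For $\eta>0$ with $\eta+\eta^2<c$, let*
$$
\mathcal A_L=\{(a,b)\in L^2:\ \big|\,\|a\|^2+\|b\|^2-c\,\big|\le\eta,\ \|b\|\le\eta\}.
$$
*Then*
$$
F(\psi)=\int_{\mathcal A_L}\exp\Big\{-\tfrac12a^T\Omega a-\tfrac12b^T\Omega b+\theta^T(a\cos\psi+b\sin\psi)\Big\}\,da\,db
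$$
*is a strictly increasing function of $|\cos\psi|$.*

*Proof.* Changing the sign of $a$ or of $b$ shows that $F$ depends only on $|\cos\psi|$. Let $0<\psi<\pi/2$. Choose an orthonormal basis that diagonalizes $\Omega$, and write $(a_i,b_i)=t_i(\cos\chi_i,\sin\chi_i)$. The quadratic terms and the first constraint involve only the radii $t_i$. For fixed radii, the remaining integral is
$$
\int\mathbf 1\Big\{\sum_it_i^2\sin^2\chi_i\le\eta^2\Big\}\prod_ie^{\theta_it_i\cos(\chi_i-\psi)}\,d\chi .
$$
Differentiate in $\psi$ by the product rule, and in the $i$th term fix the other angles. If the constraint on $\chi_i$ is vacuous or impossible, the contribution is zero. Otherwise the constraint is $\sin^2\chi_i\le\sin^2\gamma$ with $0<\gamma<\pi/2$. The contribution is then a positive multiple of
$$
\cosh\{\theta_it_i\cos(\gamma+\psi)\}-\cosh\{\theta_it_i\cos(\gamma-\psi)\}.
$$
Since $\cos^2(\gamma-\psi)-\cos^2(\gamma+\psi)=\sin2\gamma\sin2\psi>0$, this is nonpositive, and it is negative if $\theta_it_i\ne0$. For an index with $\theta_i\ne0$, the negative case occurs whenever the other radii are small. Hence $F'(\psi)<0$. ∎

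**Lemma S2.** *For $0<|\alpha|<r<\pi/2$, consider the matrix of order $p+1$*
$$
G_{r,\alpha}=\operatorname{diag}\Big(\frac{\cos^2\alpha}{\cos^2r},\frac{\sin^2\alpha}{\sin^2r},1,\dots,1\Big).
$$
*Its smallest eigenvalue is simple, and $\rho(G_{r,\alpha},e_\perp(\pm r))=\rho_0(r)$ does not depend on $\alpha$. The function $\rho_0$ is an increasing homeomorphism from $(0,\pi/2)$ onto $(0,1)$, and $\rho_0(\pi/4)=1/2$.*

*Proof.* Put $s=(\sin^2r-\sin^2\alpha)/(\sin^2r\cos^2r)>0$. For a unit vector $\nu$,
$$
\nu^TG_{r,\alpha}\nu=1+s(\nu_1^2\sin^2r-\nu_2^2\cos^2r).
$$
This gives the first claim. At $e_\perp(\pm r)$ the bracket equals $\sin^2r-\cos^2r$. Hence
$$
\rho_0(r)=\sigma\{(1-\nu_2^2)/(1-\nu_1^2)\le\tan^2r\}.
$$
The ratio has a continuous distribution with support $[0,\infty)$, and it has the same law as its reciprocal. ∎

From now on, $r_0=\rho_0^{-1}(\kappa)$.

### A.2 Improving a Region along a Cycle

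In this section $W$ may be any positive definite function of $Z$ with $W(OZ)=OW(Z)O^T$. Write $\rho(M,\nu)$ for $\rho(U^TWU,\nu)$. It is invariant under $M\mapsto OM$ for $O\in O(N)$, and under $(U,\nu)\mapsto(UR^T,R\nu)$ for $R\in O(p+1)$.

Fix $S_0=\operatorname{diag}(\ell_1,\dots,\ell_k,0,\dots,0)$ of rank $k$, where $2\le k\le\min(m,N)$. Fix also a matrix $U_*$ whose $p-1$ columns are nonzero multiples of $\iota_3,\dots,\iota_{p+1}$; it is empty if $p=1$. For $y,y'\in\operatorname{span}(\iota_1,\iota_2)$ and $0<r<\pi/2$, consider data sets with $U=(u_1,u_2,U_*)$ and
$$
u_1=\frac{y+y'}{2\cos r},\qquad u_2=\frac{y'-y}{2\sin r},\qquad ZZ^T=mS_0-u_1u_1^T-u_2u_2^T,\qquad \operatorname{rank}Z=k. \tag{A.2}
$$
Thus $Ue(-r)=y$ and $Ue(r)=y'$. We call such a data set a *link from $y$ to $y'$* if $W$ is continuous near $Z$ and
$$
\rho(M,e_\perp(-r))<\kappa<\rho(M,e_\perp(r)).
$$

**Lemma S3.** *Let $\alpha\neq0$, and let $\mathcal I\subset(|\alpha|,\pi/2)$ be a compact interval with $r_0$ in its interior. Let $M(r)$, $r\in\mathcal I$, be a continuous family satisfying (A.2) for fixed $y,y'$, near which $W$ is continuous. Suppose that, for every $r\in\mathcal I$,*

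*(a) $y^TWy>y'^TWy'$;*

*(b) a positive multiple of $U^TWU$ is within a sufficiently small distance of $G_{r,\alpha}$, this distance depending only on $p,\kappa,\alpha,\mathcal I$.*

*Then some $M(r)$ is a link from $y$ to $y'$.*

*Proof.* The sum $Q_W(e(\phi))+Q_W(e_\perp(\phi))$ does not depend on $\phi$. So (a) gives $\rho(M(r),e_\perp(-r))<\rho(M(r),e_\perp(r))$. By (b) and Lemma S2, the average of these two numbers is below $\kappa$ at the left end of $\mathcal I$ and above $\kappa$ at the right end. It is continuous in $r$, so it equals $\kappa$ somewhere. ∎

**Lemma S4.** *Suppose that $y_J=y_0$, that $\iota_1^Ty_0\ne0$, and that there is a link from $y_{j-1}$ to $y_j$ for each $j=1,\dots,J$.*

*(i) The region $C_{W,\kappa}$ is strictly improvable.*

*(ii) There is a set $\mathcal F\subset O(p+1)$ of at most $4J$ elements with the following property for every $R_0\in O(p+1)$. Consider the data sets $(OUF^TR_0^T,OZ)$, where $(U,Z)$ is one of the links, $F\in\mathcal F$ and $O\in O(N)$. Any region that agrees with $C_{W,\kappa}$ on a neighborhood of these data sets is inadmissible.*

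*Proof. Step 1: write all links as rotations of one matrix.* Let
$$
B_0=(\sqrt{m\ell_1}\,\iota_1,\dots,\sqrt{m\ell_k}\,\iota_k,0,\dots,0)\in\mathbb R^{N\times(m+2)},\qquad\mathcal K=\ker B_0 .
$$
The $j$th link, with angle $r_j$, satisfies $(u_1,u_2,Z)=B_0O_j$ for some $O_j\in O(m+2)$. We may multiply $O_j$ on the left by any orthogonal map of $\mathcal K$. Two unit vectors with the same image under $B_0$ differ by such a map. We can therefore choose the $O_j$ successively so that
$$
O_je(-r_j)=v_{j-1},\qquad O_je(r_j)=v_j, \tag{A.3}
$$
where the $v_j$ are unit vectors with $B_0v_j=y_j$.

Let $H$ be an orthogonal map of $\mathcal K$ that exchanges $v_0$ and $v_J$. Traverse the cycle a second time, with $O_{J+j}=HO_j$, $v_{J+j}=Hv_j$ and $r_{J+j}=r_j$. Then (A.3) holds for all $j\le2J$, and $v_{2J}=v_0$.

No $v_j$ is orthogonal to $\mathcal K$. Otherwise $v_j=B_0^Tx$ for a nonzero $x$ in the range of $B_0$, and then $Z^Tx=0$ in an adjacent link, contrary to $\operatorname{rank}Z=k$. After a common generic rotation of $\mathcal K$, the last coordinate of every $v_j$ is nonzero. The first coordinate of $v_0$ is nonzero by assumption.

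*Step 2: randomize.* Write $B=(a,B',b)$, where $a$ and $b$ are the first and last columns. Let $L_0$ be the orthogonal complement of the columns of $B_0'$ and $U_*$. It contains $\iota_1$ but not $\iota_2$. Make the following random choices, with $\eta$ and all neighborhoods small.

1. Draw $B'$, $\tilde U_*$ and a subspace $L$ independently and uniformly near $B'_0$, $U_*$ and $L_0$. Given these, draw $(a,b)$ uniformly from the set $\mathcal A_L$ of Lemma S1, with $c=m\ell_1$.
2. Independently of these and of each other, draw $\tilde v_0,\dots,\tilde v_{2J-1}$ uniformly from spherical caps about $v_0,\dots,v_{2J-1}$. Obtain $\tilde v_{2J}$ from $\tilde v_0$ by a fixed small rotation of the first and last coordinates, in the sense that increases the absolute value of the first.
3. Let $2\tilde r_j$ be the angle between $\tilde v_{j-1}$ and $\tilde v_j$. Draw $\tilde O_j$ uniformly among the orthogonal matrices within $\eta$ of $O_j$ that satisfy (A.3) for the perturbed quantities. The caps are taken much smaller than $\eta$.
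4. Put $\phi_0=0$ and $\phi_j=2(\tilde r_1+\dots+\tilde r_j)$. In the first two coordinates of $\mathbb R^{p+1}$, let $R_j$ be the rotation by $\phi_j-\tilde r_j$, and let $H'$ be the reflection $e(\phi)\mapsto e(\phi_{2J}-\phi)$. Draw $R'$ independently, uniformly on $O(p+1)$ for (i) and uniformly near $R_0$ for (ii). Let $R$ equal $R'$ or $R'H'$, each with probability one half.

For $1\le j\le2J$, define $M_j=(U_j,Z_j)$ by
$$
(u_1,u_2,Z_j)=B\tilde O_j,\qquad U_j=(u_1,u_2,\tilde U_*)R_j^TR^T .
$$
In this proof $Z_j$ denotes a full $N\times m$ matrix of control runs. For $0\le j\le 2J$, put
$$
\nu_j=Re_\perp(\phi_j),\qquad E_j=R\,(e(\phi_j),\iota_3,\dots,\iota_{p+1}).
$$
The columns of $E_j$ are an orthonormal basis of $\nu_j^\perp$, and
$$
M_jM_j^T=BB^T+\tilde U_*\tilde U_*^T,\qquad U_jE_{j-1}=(B\tilde v_{j-1},\tilde U_*),\qquad U_jE_j=(B\tilde v_j,\tilde U_*). \tag{A.4}
$$
Up to an orthogonal map of $L_0$, the pair $(B,\tilde U_*)$ is close to $(B_0,U_*)$. The invariance and continuity of $\rho$ therefore give
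$$
\rho(M_j,\nu_{j-1})<\kappa<\rho(M_j,\nu_j). \tag{A.5}
$$
Let $\mathcal F$ consist of the unperturbed values of $R_j$ and $H'R_j$. In case (ii), each $M_j$ then lies in the prescribed neighborhood.

*Step 3: the pairs $(M_j,\nu_{j-1})$ and $(M_j,\nu_j)$ have bounded densities.* Densities are taken with respect to $dM\,d\sigma$. After absorbing the planar rotations, each pair has the form
$$
(y,u,Z)=B\bar O,\qquad U=(y,u,\tilde U_*)\bar R^T,\qquad\nu=\bar R\iota_2 .
$$
The first column of $\bar O$ is $\tilde v_{j-1}$ or $\tilde v_j$. These two vectors are independent, have bounded densities, and stay away from collinearity. Hence $(\bar O,\bar R)$ has a bounded density with respect to Haar measure. It is independent of $(L,B,\tilde U_*)$.

A submersion maps a bounded, compactly supported density to a bounded density. By compactness, it suffices to show that $(L,B,\tilde U_*,\bar O,\bar R)\mapsto(M,\nu)$ has a surjective differential at the unperturbed points. At these points $L=L_0$, $b=0$ and $\|a\|^2=m\ell_1$, while $\bar R$ is arbitrary.

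Varying $\bar R$ moves $\nu$ in any direction. With $\nu$ fixed, use the current $\bar O$ and $\bar R$ to identify variations of $M$ with variations of $(B,\tilde U_*)$. The entries of $B'$ and $\tilde U_*$ vary freely. So does $a$, because $L$ may move with it. Modulo these variations, we can change $b$ by

- any vector of $L_0$, directly;
- any combination of the columns of $B'_0$, by rotating $\bar O$;
- any combination of the columns of $U_*$, by rotating the first coordinate of $\mathbb R^{p+1}$ into coordinates $3,\dots,p+1$.

The last move fixes $\nu$ and adds $U_*xv^T$ to $B$, where $x$ is arbitrary and $v$ is the first column of $\bar O$. The last coordinate of $v$ is nonzero by Step 1. The three spaces together span $\mathbb R^N$, so the differential is surjective.

*Step 4: exchange.* Let $d_+$ be the sum of the densities of the pairs $(M_j,\nu_j)$, and let $d_-$ be the sum for the pairs $(M_j,\nu_{j-1})$. Let $K$ bound both. Let $\delta$ be the region to be improved, and set
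$$
\delta'=\delta+(d_+-d_-)/K .
$$
By (A.5), we may take $d_+$ to be supported where $\delta=0$ and $d_-$ where $\delta=1$. Thus $0\le\delta'\le1$. Since $d_+$ and $d_-$ have the same marginal in $M$, the sizes of $\delta'$ and $\delta$ agree for almost every $M$. On the exceptional data sets we keep $\delta$.

*Step 5: compute the gain.* By (A.1), the likelihood at $\nu$ depends on the data only through $MM^T$ and $U(I-\nu\nu^T)$. By (A.4), these statistics coincide for $(M_j,\nu_j)$ and $(M_{j+1},\nu_j)$. Their contributions to the coverage cancel, leaving that of $(M_{2J},\nu_{2J})$ minus that of $(M_1,\nu_0)$.

Given the $\tilde v_j$, the matrices $R$ and $RH'$ have the same law. Hence $E_{2J}$ and $E_0$ have the same conditional law, and they are independent of $(L,B,\tilde U_*)$. Disintegrate the laws of the two statistics over $\nu$. Outside a null set of $\nu$ that does not depend on $(X,\Sigma)$, the gain in coverage is a positive factor, times the density of $\nu_0$ at $\nu$, times
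$$
\mathbb E\{\Lambda(\tilde v_{2J})-\Lambda(\tilde v_0)\mid\nu_0=\nu\}, \tag{A.6}
$$
where
$$
\Lambda(v)=\exp\Big[-\tfrac12\operatorname{tr}\{\Omega(BB^T+\tilde U_*\tilde U_*^T)\}+\operatorname{tr}\{(\Psi E_0)^T(Bv,\tilde U_*)\}\Big].
$$

The first column of $\Psi E_0$ is nonzero, because the kernel of $\Psi$ is spanned by $\nu$. Its projection on the random subspace $L$ is therefore almost surely nonzero. Condition on everything except $(a,b)$. The vectors $\tilde v_{2J}$ and $\tilde v_0$ have the same middle coordinates. Their first and last coordinates have the form $t(\cos\psi,\sin\psi)$ with the same $t>0$, and $|\cos\psi|$ is larger for $\tilde v_{2J}$. By Lemma S1, (A.6) is strictly positive.

On the exceptional null set of $\nu$, put $\delta'=1$, which changes no size. In case (ii), the gain is then nonnegative everywhere and positive for a set of $\beta$ of positive measure. In case (i), $\nu_0$ is uniform, so the gain is positive off the null set. It is also positive on that set, since invariance under $O(p+1)$ shows that $C_{W,\kappa}$ omits any given $\nu$ with positive probability. ∎

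### A.3 Proof of Theorem 1

Draw $\nu$ from $\sigma$, and let $E$ be a measurable choice of orthonormal basis of $\nu^\perp$. Independently, draw $V\in\mathbb R^{N\times p}$ and $\Gamma\in\mathbb R^{p\times p}$ with density proportional to
$$
\det(I+V^TV)^{-n/2}\exp\Big[-\tfrac12\operatorname{tr}\{\Gamma^T(I+V^TV)^{-1}\Gamma\}-\tfrac{m\lambda}2\|V\|_F^2\Big].
$$
Integrating over $\Gamma$ leaves a multiple of $\det(I+V^TV)^{-(n-p)/2}e^{-m\lambda\|V\|_F^2/2}$, so the prior is proper. Set $\Omega=I+VV^T$ and $\Psi=V\Gamma E^T$. Almost surely this is a point of the parameter space.

We have $V^T\Sigma V=I-(I+V^TV)^{-1}$ and $MM^T-UEE^TU^T=mS+U\nu\nu^TU^T$. The product of the prior and (A.1) is therefore proportional to
$$
\exp\Big[-\tfrac12\|M\|_F^2-\tfrac12\|\Gamma-V^TUE\|_F^2-\tfrac12\operatorname{tr}\{V^T(mS+m\lambda I+U\nu\nu^TU^T)V\}\Big].
$$
After integration over $\Gamma$ and $V$, the only factor that involves $\nu$ is
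$$
\det(mS+m\lambda I+U\nu\nu^TU^T)^{-p/2}\propto\{1+Q_W(\nu)/m\}^{-p/2}.
$$
This proves (i). For $W=I$, take instead $\Sigma=I$ and $\Psi=VE^T$ with $V$ standard normal. The posterior density is then proportional to $\exp\{-Q_I(\nu)/4\}$.

In both cases the posterior density $f$ is strictly decreasing in $Q_W$. A contour region is thus $C=\{f\ge t\}$ for some $t=t(M)\ge0$. Suppose that $\delta'$ dominates $C$, and put $\Delta=\delta'-\mathbf 1_C$. Then $\int\Delta\,d\sigma\le0$ and $\Delta(f-t)\le0$, so
$$
\int\Delta f\,d\sigma\le\int\Delta(f-t)\,d\sigma\le0 .
$$
The mean of the left side over $M$ is the prior mean of the gain in coverage, which is nonnegative. Since $\sigma\{f=t\}=0$ for almost every $M$, it follows that $\Delta=0$ almost everywhere. The coverages then agree for almost every $\beta$ and all $(X,\Sigma)$, a contradiction. This proves (ii).

For (iii), the eigenvalues $g_1<\dots<g_{p+1}$ of $U^TWU$ are almost surely distinct. In the corresponding eigenbasis, sign changes show that $\mathbb E(\nu\nu^T\mid M)$ is diagonal. Let $\nu'$ be $\nu$ with coordinates $1$ and $j>1$ exchanged. Then
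$$
\mathbb E(\nu_1^2-\nu_j^2\mid M)=\tfrac12\int(\nu_1^2-\nu_j^2)\{f(\nu)-f(\nu')\}\,d\sigma>0 .
$$
The TLS direction is therefore the almost surely unique Bayes estimator. All laws in the model have the same null sets, so it is admissible. ∎

### A.4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* We construct a cycle of three links. Evaluate the $w_i$ at $S_0$, and for small $\varepsilon>0$ put
$$
x(\varphi)=w_1^{-1/2}\cos\varphi\,\iota_1+w_2^{-1/2}\sin\varphi\,\iota_2,\qquad U_*=\varepsilon\,(w_3^{-1/2}\iota_3,\dots,w_{p+1}^{-1/2}\iota_{p+1}).
$$
Under (A.2), $S$ differs from $S_0$ only in its upper left $2\times2$ block. By equivariance, $W(S)$ is diagonal outside that block. Let $\dot W[H]$ be the derivative of that block of $W$ at $S_0$ in the direction $H$. Writing $\partial_j=\partial/\partial\ell_j$, first-order perturbation of the eigenvalues and eigenvectors gives
$$
\dot W[H]_{ii}=\sum_{j=1}^2(\partial_jw_i)H_{jj},\qquad\dot W[H]_{12}=d\,H_{12},\qquad d=\frac{w_1-w_2}{\ell_1-\ell_2}.
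$$
It follows that
$$
\zeta(\varphi):=x(\varphi+\pi/2)^T\,\dot W[x(\varphi)x(\varphi)^T]\,x(\varphi)=\sin\varphi\cos\varphi\,(K_1\cos^2\varphi-K_2\sin^2\varphi),
$$
where
$$
K_2=\frac{\partial_2w_1+d}{w_1w_2}-\frac{\partial_2w_2}{w_2^2}=\frac{\ell_2-\ell_1}{w_1}\,\partial_2h\ne0
$$
and $K_1$ is obtained by exchanging the indices. Hence $\zeta(\varphi)=\zeta_2\sin2\varphi+\zeta_4\sin4\varphi$, with coefficients that are not both zero.

For constants $c,c'$, take
$$
y=\varepsilon(1+\varepsilon^2c)^{1/2}x(\varphi-\alpha),\qquad y'=\varepsilon(1+\varepsilon^2c')^{1/2}x(\varphi+\alpha).
$$
Then
$$
u_1=\varepsilon\frac{\cos\alpha}{\cos r}\,x(\varphi)+O(\varepsilon^3),\qquad u_2=\varepsilon\frac{\sin\alpha}{\sin r}\,x(\varphi+\pi/2)+O(\varepsilon^3).
$$
For small $\varepsilon$, (A.2) is satisfied by
$$
Z=(mS_0-u_1u_1^T-u_2u_2^T)^{1/2}\,\Gamma, \tag{A.7}
$$
where $\Gamma$ is a fixed $N\times m$ matrix such that $\Gamma\Gamma^T$ is the projection on the range of $S_0$.

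As $\varepsilon\to0$, uniformly for $r$ in compact subsets of $(0,\pi/2)$, we have $U^TWU/\varepsilon^2\to G_{r,\alpha}$. For symmetric $H$ we have $y^THy-y'^THy'=-2\sin(2r)\,u_1^THu_2$. Applying this to $H=W(S)-W(S_0)$ gives, with the same uniformity,
$$
y^TWy-y'^TWy'=\varepsilon^4\{c-c'+I_r(\varphi,\alpha)/m\}+o(\varepsilon^4), \tag{A.8}
$$
where
$$
I_r(\varphi,\alpha)=2\sin2\alpha\Big\{\frac{\cos^2\alpha}{\cos^2r}\zeta(\varphi)-\frac{\sin^2\alpha}{\sin^2r}\zeta(\varphi+\pi/2)\Big\}.
$$
Put $\tau(r)=\sin^{-2}r-\cos^{-2}r$. Checking the two harmonics of $\zeta$ separately yields
$$
I_r(\varphi,\alpha)=\frac2{\cos^2r}\int_{\varphi-\alpha}^{\varphi+\alpha}\zeta(t)\,dt-2\tau(r)\sin2\alpha\,\sin^2\alpha\;\zeta(\varphi+\pi/2).
$$

Now visit the angles $\varphi-2\alpha$, $\varphi$, $\varphi+2\alpha$ and return to the first. The three steps have parameters $(\varphi-\alpha,\alpha)$, $(\varphi+\alpha,\alpha)$ and $(\varphi,-2\alpha)$. Let $I_1,I_2,I_3$ be the corresponding values of $I_{r_0}$. The integrals cancel, so
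$$
I_1+I_2+I_3=24\,\tau(r_0)\,\alpha^3\{\zeta(\varphi+\pi/2)+O(\alpha^2\|\zeta\|_\infty)\},
$$
with an absolute implied constant.

Since $\kappa\ne1/2$, Lemma S2 gives $\tau(r_0)\ne0$. Fix a small $\alpha\in(0,r_0/2)$, depending only on $p$ and $\kappa$. The function $\zeta$ is odd and nonzero, so we can choose $\varphi$ such that the sum is positive and $\cos(\varphi-2\alpha)\ne0$. Choose constants $c_0,c_1,c_2$ and $c_3=c_0$ with
$$
c_{j-1}-c_j+I_j/m=(I_1+I_2+I_3)/(3m)>0,\qquad j=1,2,3 .
$$
The three brackets in (A.8) then stay positive on a compact interval about $r_0$. For all small $\varepsilon$, Lemma S3 supplies three links that form a cycle. Lemma S4(i) completes the proof. ∎

*Proof of Theorem 3.* A positive affine function on $[0,\infty)$ is either constant or a multiple of $x+\lambda$ with $\lambda>0$. Theorem 1 covers both cases. For general $g$,
$$
h=\frac{g(\ell_2)-g(\ell_1)}{g(\ell_1)(\ell_2-\ell_1)}.
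$$
If $\partial_2h$ vanishes for all $\ell_2>\ell_1>0$, then $g$ is affine. Otherwise Theorem 2 applies with $k=2$. ∎

### A.5 Proof of Theorem 4

*(i)* Work on the chamber $\ell_1>\dots>\ell_k>0$. By Theorem 2 and permutation equivariance, $(w_i/w_j-1)/(\ell_j-\ell_i)$ is constant along segments parallel to the $j$th axis, for all $i\ne j$.

For $P=\sum_{j=1}^ka_js_j$, write $P_i=\partial_iP=\sum_ja_js_{j-1}(\ell_{-i})$. At a point of the chamber, the polynomials $\prod_{l\ne i}(t+\ell_l)$, $i\le k$, are linearly independent. The matrix $(s_{j-1}(\ell_{-i}))_{i,j}$ of their coefficients is therefore nonsingular. So we can choose real $a_j$ such that $P_i=w_i$ for all $i$ at one point.

The polynomial $P$ is symmetric and affine in each variable. Hence both $P_j$ and $(P_i-P_j)/(\ell_j-\ell_i)=\partial_i\partial_jP$ are free of $\ell_j$. Suppose that $(w_i)$ is a positive multiple of $(P_i)$ at one point of a segment parallel to the $j$th axis. Then $P_j>0$ and $w_i/w_j=P_i/P_j$ along the whole segment. Any two points of the chamber are joined by a path of such segments. So (1) holds on the chamber, and by symmetry at all points with distinct coordinates.

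By continuity, $P_k\ge0$ on the closed orthant. Set $j-1$ of its arguments equal to $t$ and the others to zero. The result is a polynomial in $t$ of degree at most $j-1$, in which $t^{j-1}$ has coefficient $a_j$. Letting $t\to\infty$ gives $a_j\ge0$.

*(ii)* Now $k=N$. Put $A=ZZ^T$ and $T=MM^T$. After rescaling the $a_j$ and the threshold, we may take $W=\nabla P(A)$. Let $y=Ue$, where $e$ is a unit vector orthogonal to $\nu$, so that $T=A+yy^T+U\nu\nu^TU^T$.

The determinant is affine along rank-one directions. So are the coefficients $s_j(A)$ of $\det(tI+A)$, and so is $P$. Therefore
$$
y^T\nabla P(T)y=P(T)-P(T-yy^T)=P(T)-P(A)-Q_W(\nu). \tag{A.9}
$$

Suppose that $\delta'$ dominates $C=\{Q_W\le q\}$, and put $\Delta=\delta'-\mathbf 1_C$. Apply (A.1) with $\Psi=\pm\theta e^T$, average over the sign, and integrate over $\nu$. This gives
$$
\iint\Delta\,e^{-\operatorname{tr}(\Omega T)/2}\cosh(\theta^Ty)\,dM\,d\sigma\ge0\qquad(\theta\ne0,\ \Omega\succ0).
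$$
Let $\theta\to0$. Since $\int\Delta\,d\sigma\le0$, we first obtain $\int\Delta\,d\sigma=0$ for almost every $M$. The second-order term then gives
$$
\mathcal B(\Omega):=\iint\Delta\,yy^Te^{-\operatorname{tr}(\Omega T)/2}\,dM\,d\sigma\succeq0 .
$$

Let $\Omega_0$ be a Wishart matrix with identity scale and $d=N+3/2$ degrees of freedom. A principal minor of order $j$ of $\Omega_0^{-1}$ is the reciprocal of a product of independent $\chi^2$ variables with $d-N+1,\dots,d-N+j$ degrees of freedom. It therefore has a finite mean $\gamma_j>0$; set $\gamma_0=1$. The other minors are bounded by geometric means of principal ones, and they have mean zero by sign symmetry.

By the Cauchy–Binet formula, each minor of order $j$ of $T^{1/2}\Omega_0^{-1}T^{1/2}$ has mean $\gamma_j$ times the corresponding minor of $T$. The entries of $\nabla s_j$ are linear combinations of minors of order $j-1$. Put
$$
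\mathcal H(\Omega)=\sum_j\frac{a_j}{\gamma_{j-1}}\,(\nabla s_j)(\Omega^{-1})\succeq0 .
$$
Writing out the Wishart density with scale $T^{-1}$, we obtain, for a constant $K>0$,
$$
\int_{\Omega\succ0}\mathcal H(\Omega)(\det\Omega)^{1/4}e^{-\operatorname{tr}(\Omega T)/2}\,d\Omega=K(\det T)^{-d/2}\,\nabla P(T).
$$
Integrate $\operatorname{tr}\{\mathcal H(\Omega)\mathcal B(I+\Omega)\}\ge0$ against $(\det\Omega)^{1/4}d\Omega$. The result is
$$
\iint\Delta\;y^T\nabla P(T)y\;(\det T)^{-d/2}e^{-\operatorname{tr}(T)/2}\,dM\,d\sigma\ge0 . \tag{A.10}
$$
Fubini's theorem applies because a polynomial times $(\det T)^{-d/2}$ is integrable under the Wishart law with $m+2$ degrees of freedom when $m+2-d>N-1$. This holds for $m\ge2N-1$.

By (A.9) and $\int\Delta\,d\sigma=0$,
$$
\int\Delta\,y^T\nabla P(T)y\,d\sigma=-\int\Delta\,(Q_W-q)\,d\sigma .
$$
Moreover $\Delta(Q_W-q)\ge0$ pointwise. So (A.10) forces $\Delta=0$ almost everywhere, which contradicts domination. ∎

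### A.6 Proof of Proposition 5

*(i)* Here $h=1/\{\ell_1+\lambda(S)\}$. By Theorem 2, admissibility forces $\partial_2\lambda=0$ whenever $\ell_1\ne\ell_2$. By symmetry and continuity, $\lambda$ is constant. The converse is Theorem 1.

*(ii)* The Ledoit–Wolf intensity is not a function of $S$ alone, and this produces a cycle of two links. Take $S_0=\operatorname{diag}(1,s,0,\dots,0)$ with $s>0$ small. When $S=S_0$, the numerator in the formula for $t$ is $\sum_j\|Z_j\|^4-m(1+s^2)$.

Under $Z\mapsto ZO$ with $O\in SO(m)$, the matrix $S$ is unchanged and the numerator varies continuously. It equals $2ms$ when all columns have the same norm, which is attainable by the Schur–Horn theorem. It equals $m(m-1)(1+s^2)$ when two columns are orthogonal and the rest vanish. The denominator stays away from zero as $s\to0$. Hence, for small $s$, the implied parameter $\lambda=t\bar\tau/(1-t)$ takes every value in an open interval. Fix $\lambda_0$ in that interval.

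Define $x(\cdot)$ and $U_*$ as in Section A.4, using the weight $(S_0+\lambda_0I)^{-1}$. Fix $0<\alpha<r_0$, and put $y_0=\varepsilon x(0)$ and $y_1=\varepsilon x(2\alpha)$. With $W_\lambda=(S_0+\lambda I)^{-1}$,
$$
y_0^TW_\lambda y_0-y_1^TW_\lambda y_1=\varepsilon^2\sin^2(2\alpha)\,\frac{(1-s)(\lambda-\lambda_0)}{(1+\lambda)(s+\lambda)} .
$$
In (A.7), choose $\Gamma$ so that the implied parameter at $\varepsilon=0$ is slightly above $\lambda_0$. For small $\varepsilon$, Lemma S3 gives a link from $y_0$ to $y_1$. A second choice, with parameter slightly below $\lambda_0$, gives a link from $y_1$ to $y_0$. Now apply Lemma S4(i).

*(iii)* Put $c=N/m$ and
$$
\xi_1=\frac1N\operatorname{tr}\{S(S+\lambda I)^{-1}\},\qquad\xi_2=\frac\lambda N\operatorname{tr}\{S(S+\lambda I)^{-2}\},\qquad G_j=\frac1N\tilde X^T(S+\lambda I)^{-j}\tilde X .
$$
The estimator of Li and Li (2025) is
$$
\hat\Xi=(1+\hat\beta^TD\hat\beta)\,\hat\Delta_1^{-1}\{\hat\Delta_2+\Theta_2(D^{-1}+\hat\beta\hat\beta^T)^{-1}\}\hat\Delta_1^{-1},
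$$
where $\hat\beta=\hat\beta(\lambda)$ is the TLS estimate and
$$
\Theta_1=\frac{\xi_1}{1-c\xi_1},\qquad\Theta_2=\frac{\xi_1}{(1-c\xi_1)^3}-\frac{\xi_2}{(1-c\xi_1)^4},
$$
$$
\hat\Delta_1=G_1-\Theta_1D,\qquad\hat\Delta_2=(1+c\Theta_1)^2(G_1-\lambda G_2)-\Theta_2D .
$$

Write $U=\varepsilon\bar U$, so that $\hat\beta$ does not depend on $\varepsilon$. At $\varepsilon=0$, the Sherman–Morrison formula gives $\hat\Xi=-(\Theta_2/\Theta_1^2)\hat\beta\hat\beta^T$.

Let $k=p+1<m$ and $S_\infty=\operatorname{diag}(I_k,0)$. Suppose that the columns of $\bar U$ lie in the range of $S_\infty$, and that the smallest eigenvalue of $\bar U^T\bar U$ is simple. Then $\hat\beta$ does not depend on $\lambda$ at $S=S_\infty$. If it is finite, substitution at $S=S_\infty$ and $\varepsilon=0$ gives
$$
\operatorname{tr}\hat\Xi(\lambda)=-\frac Nk\cdot\frac{1-k/m}{[1-k/\{m(1+\lambda)\}]^2}\,\|\hat\beta\|^2 .
$$
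If also $\hat\beta\ne0$, this has a strictly positive derivative in $\lambda$. The derivative is jointly continuous in $(\lambda,S,\bar U,\varepsilon)$, and the search interval is compact. Hence
$$
\hat\lambda_{\rm opt}=0.01\bar\tau\quad\text{on a neighborhood of }(S_\infty,\bar U,0). \tag{A.11}
$$

Let $W'=(S+0.01\bar\tau I)^{-1}$. Take diagonal matrices $S_0$ of rank $k$, with $\ell_1\ne\ell_2$, that converge to $S_\infty$. At each of them $W'$ has $\partial_2h\neq0$. Section A.4 therefore gives a cycle of three links for $W'$. We may use the same $\alpha$ throughout, while $\varepsilon\to0$ and the link angles tend to $r_0$.

Pass to a subsequence along which the three matrices $U/\varepsilon$ converge, as do the at most twelve elements of $\mathcal F$ in Lemma S4(ii). Each limit $\bar U$ has its columns in the range of $S_\infty$. By Lemma S2, the smallest eigenvalue of $\bar U^T\bar U$ is simple. For generic $R_0$, each of the finitely many limits $\bar UF^TR_0^T$ has a finite, nonzero TLS estimate.

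Now use (A.11) and the invariance of $\hat\lambda_{\rm opt}$ under $M\mapsto OM$. Far enough along the sequence, the tuned region agrees with $C_{W',\kappa}$ on a neighborhood of the data sets in Lemma S4(ii). It is therefore inadmissible. ∎

## References

Allen, M. R. and Stott, P. A. (2003). Estimating signal amplitudes in optimal fingerprinting, part I: theory. *Climate Dynamics* 21, 477–491.

Anderson, T. W., Stein, C. and Zaman, A. (1985). Best invariant estimation of a direction parameter. *Annals of Statistics* 13, 526–533.

Hannart, A. (2016). Integrated optimal fingerprinting: method description and illustration. *Journal of Climate* 29, 1977–1998.

Houthakker, H. S. (1950). Revealed preference and the utility function. *Economica* 17, 159–174.

Joshi, V. M. (1969). Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population. *Annals of Mathematical Statistics* 40, 1042–1067.

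Katzfuss, M., Hammerling, D. and Smith, R. L. (2017). A Bayesian hierarchical model for climate change detection and attribution. *Geophysical Research Letters* 44, 5720–5728.

Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *Annals of Mathematical Statistics* 36, 747–770.

Ledoit, O. and Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. *Journal of Multivariate Analysis* 88, 365–411.

Li, H. and Li, Y. (2025). Regularized fingerprinting with linearly optimal weight matrix in detection and attribution of climate change. arXiv:2505.04070.

Li, H. and Li, Y. (2026a). Adaptable fingerprinting with nonlinear shrinkage for climate change detection and attribution under variance heterogeneity. arXiv:2608.12496.

Li, H. and Li, Y. (2026b). Fingerprint analysis for climate change detection and attribution under a latent factor model. arXiv:2609.13488.

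Li, Y., Chen, K., Yan, J. and Zhang, X. (2023). Regularized fingerprinting in detection and attribution of climate change with weight matrix optimizing the efficiency in scaling factor estimation. *Annals of Applied Statistics* 17, 225–239.

Qiu, J., Chen, H. and Chen, S. X. (2026). Errors-in-variables regression for dependent data with estimated error covariance matrix: to prewhiten or not? arXiv:2601.01351.

Reilly, R. C. (1973). Variational properties of functions of the mean curvatures for hypersurfaces in space forms. *Journal of Differential Geometry* 8, 465–477.

Ribes, A., Azaïs, J.-M. and Planton, S. (2009). Adaptation of the optimal fingerprint method for climate change detection using a well-conditioned covariance matrix estimate. *Climate Dynamics* 33, 707–722.
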